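# Zero eigenvalues in the separable covariance mixture model

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a $(d\times n)$-data-matrix $\mathbf Y=\sum_{r=1}^R A_r\mathbf XB_r$, Deitmar (2026) approximates the spectrum of $\frac1n\mathbf Y^*\mathbf Y$ by a deterministic measure $\underline\nu$. This paper asks whether the atom of $\underline\nu$ at zero gives the number of zero eigenvalues. The atom is expressed as a minimal cut over the subspaces of $\mathbb C^R$ (see Theorem 1.1). For independent atomless entries, it is shown that almost surely

$$0\le \dim\ker\mathbf Y-n\,\underline\nu(\{0\})\le\binom{\lceil R/2\rceil}{2},$$

and that the upper bound is attained for every $R$ (see Theorem 2.3). For independent entries with atoms of mass at most $1-p$, the difference is $O(R^2/p)$ with a sub-Gaussian tail (see Theorem 2.4). Neither bound depends on the dimensions or the coefficients. The second rests on a dimension-free Schwartz–Zippel theorem with multiplicities (see Theorem 3.3). A Komlós-type invertibility theorem, which covers moving averages with discrete innovations, is also proved (see Theorem 2.6).

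## 1 Introduction

The rank of a data-matrix decides whether its sample covariance matrix can be inverted. For separable data $\mathbf Y=A\mathbf XB$ with Gaussian $\mathbf X$, the rank is $\min(\operatorname{rank}A,\operatorname{rank}B)$. No such formula is apparent for the separable covariance mixture model

$$\mathbf Y=\sum_{r=1}^RA_r\mathbf XB_r\tag{1.1}$$

of Deitmar (2026), because the same $\mathbf X$ occurs in every summand and the summands may cancel.

Deitmar approximates the resolvent of $\frac1n\mathbf Y^*\mathbf Y$ at a fixed distance from the real axis. Such an approximation cannot distinguish zero eigenvalues from small ones. It is shown here that the deterministic equivalent nevertheless counts the zero eigenvalues up to an error that does not grow with the dimension. For atomless entries, the count is exact when $R\le2$, and the largest possible error is determined for every $R$.

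The proofs have two main ingredients, stated in Section 3:

- a sharp bound for generic linear sections of a space of matrices with $R$ columns (see Theorem 3.1),
- a bound on the order to which a polynomial vanishes at a random matrix, in terms of its degree along rank-one lines alone (see Theorem 3.3).

### 1.1 Model and notation

Let $A_1,\dots,A_R\in\mathbb C^{d\times d}$ and $B_1,\dots,B_R\in\mathbb C^{n\times n}$ be arbitrary. Put $Y(X)=\sum_rA_rXB_r$ for $X\in\mathbb C^{d\times n}$, and $\mathbf Y=Y(\mathbf X)$ for a random matrix $\mathbf X$. For $w\in\mathbb C^R$ and $z\in\mathbb C^n$, write

$$A_w=\sum_rw_rA_r,\qquad u_j(z)=\big((B_rz)_j\big)_{r\le R}\in\mathbb C^R .$$

With $X_{\bullet,j}$ denoting the $j$-th column of $X$, one has

$$Y(X)z=\sum_{j=1}^nA_{u_j(z)}X_{\bullet,j}.\tag{1.2}$$

For a subspace $W\subset\mathbb C^R$, define

$$I_W=\sum_{w\in W}\operatorname{im}A_w,\qquad N_W=\{z\mid u_j(z)\in W\text{ for all }j\},$$

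$$\operatorname{cut}(W)=\dim I_W+n-\dim N_W .$$

For $W=\operatorname{span}(e_1,\dots,e_j)$, this reads

$$\operatorname{cut}(W)=\operatorname{rank}[A_1,\dots,A_j]+\operatorname{rank}[B_{j+1}^\top,\dots,B_R^\top].\tag{1.3}$$

Every cut takes this form after (1.1) is rewritten in a basis of $\mathbb C^R$ and its dual basis. Put

$$\varrho=\min_W\operatorname{cut}(W),\qquad\varrho_0=\max_X\operatorname{rank}Y(X),\qquad g_R=\binom{\lceil R/2\rceil}2\le\frac{R^2}8 .$$

By (1.2), $Y(X)$ maps $N_W$ into $I_W$. Hence $\varrho_0\le\varrho$.

### 1.2 Deterministic equivalents

The model is called *non-degenerate* if $\sum_rA_rA_r^*$ and $\sum_rB_r^*B_r$ are invertible. It is called *identifiable* if both families $(A_r)$ and $(B_r)$ are linearly independent. Under these two conditions, Theorem 1.1 of Deitmar (2026) shows for $\operatorname{Im}z>0$ that the system

$$\delta^{(A)}_{r,s}=-\frac1{zn}\operatorname{tr}\Big(A_rA_s^*\big(\mathrm{Id}_d+\textstyle\sum_{r',s'}\delta^{(B)}_{r',s'}A_{r'}A_{s'}^*\big)^{-1}\Big),$$

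$$\delta^{(B)}_{r,s}=-\frac1{zn}\operatorname{tr}\Big(B_s^*B_r\big(\mathrm{Id}_n+\textstyle\sum_{r',s'}\delta^{(A)}_{r',s'}B_{s'}^*B_{r'}\big)^{-1}\Big)$$

has a unique solution with positive definite imaginary parts. Moreover, $-\frac1z-\sum_{r,s}\delta^{(A)}_{r,s}\delta^{(B)}_{r,s}$ is the Stieltjes transform of a probability measure $\underline\nu$.

**Theorem 1.1 (The atom at zero).** *For every non-degenerate, identifiable model, $\underline\nu(\{0\})=1-\varrho/n$.*

### 1.3 Matrix spaces and discrete random matrices

Atoms of free models are governed by the noncommutative rank (Mai et al., 2023), and free variables produce the smallest possible atoms (Arizmendi et al., 2024). The contribution of Theorem 1.1 is to identify this rank with $\varrho$.

For $R=1$ the maximal rank is known, even with an added constant matrix (Tian and Cheng, 2003). For a general linear space of matrices, it is at least half the noncommutative rank (Fortin and Reutenauer, 2004), and this factor is optimal (Derksen and Makam, 2018). In (1.1), each variable has a coefficient matrix of rank at most $R$, a setting studied by Iwamasa (2026). That property alone does not bound the gap: a direct sum of independent skew-symmetric $(3\times3)$-blocks has rank-two coefficients and gap $n/3$. Optimization over subspaces with an error of order $R^2$ also occurs for uniformly random linear codes over finite fields (Levi et al., 2024).

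For $\mathbf Y=\mathbf X$ with discrete entries, rank estimates go back to Komlós (1967), and strong corank bounds are available (Hunter et al., 2025). They rely on the independence of the entries of $\mathbf Y$. Recent invertibility bounds for linear pencils concern coefficients of fixed size and entries with densities (Collins et al., 2026; Han, 2026). The multiplicity Schwartz–Zippel lemma of Dvir et al. (2013) does apply to (1.1) with arbitrary coefficients. For random signs, however, it only bounds the expected loss of rank by $\varrho_0/2$. Theorem 2.4 replaces this by $O(R^2)$.

## 2 Main results

**Assumption 2.1 (Entries).** The entries of $\mathbf X$ are independent and complex-valued. For some $p\in(0,1)$, they satisfy $\mathbb P(\mathbf X_{i,j}=a)\le1-p$ for all $i,j$ and $a\in\mathbb C$.

**Remark 2.2 (Discussion of the assumption).** No moments are required, and the entries may have different laws. Deitmar's conditions, namely centered entries with variance one and sixth moments at most $C_6$, imply the assumption with $p=(32C_6)^{-1/2}$. Indeed, suppose an entry $\xi$ has an atom of mass $1-p'$, and let $\xi'$ be an independent copy. Hölder's inequality gives $2=\mathbb E|\xi-\xi'|^2\le(64C_6)^{1/3}(2p')^{2/3}$.

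**Theorem 2.3 (Maximal rank).**

a) *For all coefficients, $\varrho-g_R\le\varrho_0\le\varrho$. In particular, $\varrho_0=\varrho$ for $R\le2$.*

b) *For every $R\ge3$, there are models with arbitrarily large $n$ such that $\varrho=n$ and $\varrho_0=n-g_R$. They satisfy assumptions (A1), (A2) and (A4) of Deitmar (2026) with $c_*=2$, $\sigma^2=R$ and $\tau=1/R$.*

**Theorem 2.4 (Rank for arbitrary entries).** *Suppose Assumption 2.1 holds. For all coefficients and every integer $k\ge10R/p$,*

$$\mathbb P\big(\operatorname{rank}\mathbf Y\le\varrho_0-2Rk\big)\le e^{-pk^2/4}.$$

**Corollary 2.5 (Number of zero eigenvalues).** *For a non-degenerate, identifiable model, put $\mathbf E=\dim\ker\mathbf Y-n\underline\nu(\{0\})$. Then $\mathbf E\ge0$, and the following statements hold.*

a) *If the entries are independent and atomless, then $\mathbf E\le g_R$ almost surely.*

b) *Under Assumption 2.1, $\mathbb P(\mathbf E\ge g_R+2Rk)\le e^{-pk^2/4}$ for all integers $k\ge10R/p$.*

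c) *For any sequence of such models satisfying Assumption 2.1 with fixed $p$ and $R=o(\sqrt n)$, one has $\mathbf E/n\to0$ almost surely. For no $\varepsilon>0$ is the condition $R\le\varepsilon\sqrt n$ sufficient.*

For odd $R$, the models in Theorem 2.3(b) are square and always singular, although $\underline\nu$ has no atom at zero. The next theorem excludes this when all non-trivial cuts exceed $n$ by a fixed proportion.

**Theorem 2.6 (Invertibility).** *Suppose Assumption 2.1 holds, $d=n$, and the model is non-degenerate. Suppose also that, for some $\varepsilon\in(0,1)$,*

$$\operatorname{cut}(W)\ge(1+\varepsilon)n\quad\text{for all subspaces }W\ne0,\mathbb C^R.\tag{2.1}$$

*Then $\mathbb P(\det\mathbf Y=0)\le Cn^{-1/2}$ for a constant $C=C(R,p,\varepsilon)$.*

The rate $n^{-1/2}$ is not claimed to be optimal.

**Remark 2.7 (Examples).**

1) *Repeated blocks.* Let $d=n=Rk$ and $\mathbf Y=\mathrm{Id}_R\otimes\mathbf X_0$, where $\mathbf X_0$ is a $(k\times k)$-corner of $\mathbf X$. If each entry vanishes with probability $1-p\ge\frac12$, the rank drops by $Rk$ with probability $(1-p)^{k^2}$. The exponent in Theorem 2.4 therefore has the correct order.

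2) *Moving averages.* Let $d=n$ and let $B_r$ be the shift by $r-1$ positions, as in Deitmar's second example. Every non-zero combination of the $B_r$ has nullity below $R$, so $\dim N_W<R$ for $W\ne\mathbb C^R$. Deitmar's assumptions (A2) and (A4) give
$$\tau n\|w\|^2\le\|A_w\|_F^2\le\sigma^2\|w\|^2\operatorname{rank}A_w,$$
so $\dim I_W\ge\tau n/\sigma^2$ for $W\neq0$. Thus (2.1) holds for large $n$. Every such sample covariance matrix is invertible with probability $1-O(n^{-1/2})$, also for Rademacher innovations.

## 3 Supporting theorems

Let $K\subset\mathbb C^{N\times R}$ be a linear space of matrices. For a subspace $W\subset\mathbb C^R$, let $K_W$ consist of those $T\in K$ whose rows all lie in $W$. For $\Xi\in\mathbb C^{c\times N}$, put $K(\Xi)=\{T\in K\mid\Xi T=0\}$. Define

$$\phi(c)=\min_{\Xi\in\mathbb C^{c\times N}}\dim K(\Xi),\qquad\psi(c)=\max_W\big(\dim K_W-c\dim W\big).$$

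**Theorem 3.1 (Generic sections).** *For every integer $c\ge0$, one has $\phi(c)\le\psi(c)+g_R$.*

The proof uses the stationarity argument of Ådlandsvik (1988), Nenashev (2017) and Blomenhofer and Casarotti (2023). The last two works draw their conclusion from an irreducible group action. No symmetry is available here, and stationarity is used to produce a subspace $W$ instead.

**Definition 3.2 (Degree in low-rank directions).** For a non-zero polynomial $f$ on $\mathbb C^{d\times n}$, let $\deg_kf$ be the largest degree of $t\mapsto f(X+tZ)$ over all $X$ and all $Z$ of rank at most $k$. Let $\operatorname{ord}_Xf$ be the least order of a partial derivative of $f$ that does not vanish at $X$.

Splitting $Z$ into rank-one matrices shows that

$$\deg_kf\le k\deg_1f.\tag{3.1}$$

**Theorem 3.3 (Dimension-free order of vanishing).** *Suppose Assumption 2.1 holds. Let $f\ne0$ be a polynomial on $\mathbb C^{d\times n}$ with $\deg_1f\le R$, where $R\ge1$. For every integer $k\ge10R/p$,*

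$$\mathbb P(\operatorname{ord}_{\mathbf X}f\ge2Rk)\le e^{-pk^2/4}.$$

The total degree of $f$ does not enter. For example, $f$ may be any non-zero linear combination of products of $R$ minors of $X$, of arbitrary sizes.

## 4 Proof of Theorem 3.1

The following lemma goes back to Flanders (1962). All lemmas are proved in Section 8.

**Lemma 4.1 (Maps of maximal rank).** *If $F$ has maximal rank in a linear space $\mathcal B$ of linear maps, then $F'(\ker F)\subset\operatorname{im}F$ for all $F'\in\mathcal B$.*

i) *Decrements.* Let $\xi_1,\xi_2,\dots$ be independent standard complex Gaussian row vectors in $\mathbb C^N$. All statements about them are meant almost surely. The space $K^{(c)}=K(\xi_1,\dots,\xi_c)$ has dimension $\phi(c)$. Put $a_0=R$ and

$$a_c=\phi(c-1)-\phi(c)=\dim\xi_cK^{(c-1)}\qquad(c\ge1).$$

The space $\xi_{c+1}K^{(c)}$ is contained in $\xi_{c+1}K^{(c-1)}$, which has dimension $a_c$. Hence $(a_c)$ is non-increasing. It vanishes for $c>N$. Call $c$ *stationary* if $c=0$ or $a_c=a_{c+1}$.

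ii) *A stationary index yields a subspace.* It will be shown that for stationary $c$ there is a $W$ with

$$\dim W=a_c,\qquad\phi(c)=\dim K_W-c\dim W.\tag{4.1}$$

For $c=0$, take $W=\mathbb C^R$. Let $c\ge1$, and let $\operatorname{row}(L)$ denote the span of all rows of all matrices in $L$. Lemma 4.1, applied to the maps $T\mapsto\xi T$ on $K^{(c-1)}$, gives

$$\operatorname{row}K^{(c)}\subset\xi_cK^{(c-1)}\subset\operatorname{row}K^{(c-1)}.\tag{4.2}$$

By stationarity, $\xi_{c+1}K^{(c-1)}=\xi_{c+1}K^{(c)}\subset\operatorname{row}K^{(c)}$. Given $\xi_1,\dots,\xi_c$, the vectors $\xi$ with $\xi K^{(c-1)}\subset\operatorname{row}K^{(c)}$ thus form a linear subspace of full measure, which must be $\mathbb C^N$. So the three spaces in (4.2) coincide. Call this space $W$; it has dimension $a_c$.

By exchangeability,

$$W=\operatorname{row}K(\xi_1,\dots,\xi_{c-1})=\operatorname{row}K(\xi_1,\dots,\xi_c)=\operatorname{row}K(\xi_2,\dots,\xi_c).$$

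Repeating this shift shows that $W$ equals an independent copy of itself. It is therefore deterministic.

Since $K^{(c-1)}\subset K_W$, the spaces $K$ and $K_W$ have the same sections at steps $c-1$ and $c$. The $c$-th decrement of $K_W$ is thus $\dim W$. The decrements of $K_W$ are non-increasing and at most $\dim W$, so the first $c$ of them all equal $\dim W$. This proves (4.1), and consequently

$$\psi(c')\ge\phi(c)-(c'-c)a_c\quad\text{for stationary $c$ and all }c'.\tag{4.3}$$

iii) *Between stationary indices.* For stationary $c$, (4.3) gives $\phi(c)\le\psi(c)$. Otherwise, let $c_1<c<c_2$ be the nearest stationary indices. Then $a_{c_1}\ge a_{c_1+1}>\dots>a_{c_2}$. Applying (4.3) at $c_1$ and at $c_2$ gives

$$\phi(c)-\psi(c)\le\sum_{i=c_1+1}^c(a_{c_1}-a_i),\qquad\phi(c)-\psi(c)\le\sum_{i=c+1}^{c_2}(a_i-a_{c_2}).$$

The first sum has distinct terms in $\{0,\dots,R-a_c\}$, so it is at most $\binom{R-a_c+1}2$. The second has distinct terms in $\{0,\dots,a_c-1\}$, so it is at most $\binom{a_c}2$. Finally, $\min(R-a_c+1,a_c)\le\lceil R/2\rceil$. ∎

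## 5 Proof of Theorem 3.3

In the next two lemmas, $\mathbf x\in\mathbb C^n$ is a row vector with independent entries whose atoms have mass at most $1-p$. Monomials are ordered lexicographically with $x_1>\dots>x_n$, and $x^J=\prod_{j\in J}x_j$. Let $\mathbf J$ be a random subset of $\{1,\dots,n\}$ that contains each index independently with probability $p$. Put

$$\beta_k=\mathbb P\big(\mathrm{Bin}(k+1,p)<R\big)\le2^{R-1}(1-p/2)^{k+1}\le2^{R-1}e^{-pk/2},\tag{5.1}$$

where the first bound is Markov's inequality for $2^{-\mathrm{Bin}(k+1,p)}$.

**Lemma 5.1 (Squarefree leading monomials).** *Let $\mathcal H$ be a family of subsets of $\{1,\dots,n\}$. For $J\in\mathcal H$, let $h_J$ be a polynomial with leading monomial $x^J$. Then*

$$\mathbb P\big(h_J(\mathbf x)=0\text{ for all }J\in\mathcal H\big)\le\mathbb P\big(\mathbf J\text{ contains no member of }\mathcal H\big).$$

This is a weighted form of the familiar bound for a zero set in terms of its standard monomials (cf. Anstee et al., 2002). It leads to the central estimate.

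**Lemma 5.2 (Vanishing on affine subspaces).** *Let $H(x,V)\ne0$ be a polynomial in $x\in\mathbb C^{1\times n}$ and $V\in\mathbb C^{k\times n}$, of degree at most $R$ in $x$. Let $\mathcal Y\subset\mathbb C^{1\times n}$ be a Borel set such that*

$$H(y+uV,V)=0\quad\text{for all }y\in\mathcal Y,\ u\in\mathbb C^{1\times k},\ V\in\mathbb C^{k\times n}.$$

*Then $\mathbb P(\mathbf x\in\mathcal Y)\le\beta_k$.*

The rows of $\mathbf X$ are exposed one at a time. Apart from rare exceptions, any vanishing caused by a row is matched by a drop in $\deg_k$.

i) *A single row.* Write $f=f(x,X')$, where $x$ is the first row. Define $\deg_k'f$ in the same way as $\deg_kf$, but using only directions $Z$ with zero first row. Put

$$\Delta_k(f)=\deg_kf-\deg'_kf\ge0.$$

Let $s(y)$ be the least $|\alpha|$ such that $\partial_x^\alpha f(y,\cdot)$ is not the zero polynomial. A change in one row has rank at most one, so $f$ has degree at most $R$ in $x$, and $s(y)\le R$. The claim is that, for every $k\ge1$,

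$$\mathbb P\big(s(\mathbf x)>\Delta_k(f)\big)\le\beta_k.\tag{5.2}$$

Choose $X'$ and $U\in\mathbb C^{(d-1)\times k}$ such that the coefficient $H(x,V)$ of $t^{\deg_k'f}$ in $f(x,X'+tUV)$ is a non-zero polynomial. Its degree in $x$ is at most $R$.

For any $y,u,V$, the polynomial

$$(t_0,t)\mapsto f(y+t_0uV,\;X'+tUV)$$

has total degree at most $\deg_kf$, since every direction in this plane has its rows in the row space of $V$. Hence $t_0\mapsto H(y+t_0uV,V)$ has degree at most $\Delta_k(f)$. It also vanishes to order at least $s(y)$ at $t_0=0$. If $s(y)>\Delta_k(f)$, it is therefore identically zero. Lemma 5.2 with $\mathcal Y=\{s>\Delta_k(f)\}$ gives (5.2).

ii) *Exposing all rows.* Put $f_0=f$. Suppose $f_{i-1}\neq0$ is a polynomial in the rows $i,\dots,d$. Differentiate it in row $i$ to the least order $s_i$ that leaves a non-zero polynomial after the $i$-th row of $\mathbf X$ is substituted. Call the result $f_i$, breaking ties by a fixed ordering of the multi-indices. Then $f_d$ is a non-zero partial derivative of $f$ at $\mathbf X$, so

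$$\operatorname{ord}_{\mathbf X}f\le\sum_is_i.$$

Differentiation and substitution in row $i$ cannot raise the degree along a direction supported on the later rows. Thus $\deg_\ell f_i\le\deg'_\ell f_{i-1}$ for every $\ell$, and in particular $\deg_1f_i\le R$. With $\Delta_{\ell,i}=\Delta_\ell(f_{i-1})$, telescoping and (3.1) yield

$$\sum_i\Delta_{\ell,i}\le R\ell\qquad(\ell\ge1).\tag{5.3}$$

Call row $i$ *bad* if $s_i>\Delta_{k,i}$, and let $\mathbf b$ be the number of bad rows. Since $s_i\le R$,

$$\operatorname{ord}_{\mathbf X}f\le Rk+R\,\mathbf b.\tag{5.4}$$

iii) *The total risk does not depend on $d$.* Let $q_i$ be the conditional probability that row $i$ is bad, given the earlier rows. Let $j_i$ be the least $j\ge1$ with $\Delta_{jk,i}>0$, or $\infty$ if there is none. It is determined by the earlier rows. Applying (5.2) at multiples of $k$ gives:

- $q_i\le\beta_k$ if $j_i=1$,
- $q_i\le\beta_{(j-1)k}$ if $j_i=j\ge2$, because then $\Delta_{k,i}=\Delta_{(j-1)k,i}=0$,
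- $q_i=0$ if $j_i=\infty$.

By (5.3), at most $Rjk$ rows have $j_i=j$. With $\vartheta=e^{-pk/2}\le e^{-5}$, the bound (5.1) gives

$$\sum_iq_i\le2^{R-1}Rk\Big(\vartheta+\sum_{j\ge2}j\vartheta^{j-1}\Big)\le2^{R+1}Rk\vartheta=:\Lambda .$$

iv) *The tail bound.* For $\lambda>0$, successive conditioning shows that $\mathbb E[(1+\lambda)^{\mathbf b}e^{-\lambda\sum_iq_i}]\le1$. The choice $\lambda=k/\Lambda$ gives $\mathbb P(\mathbf b\ge k)\le(e\Lambda/k)^k$. Since $2eR2^R\le e^{5R/2}\le e^{pk/4}$, one has $e\Lambda/k\le e^{-pk/4}$. The theorem follows from (5.4). ∎

## 6 Proofs of the rank formulas

### 6.1 Proof of Theorem 2.3

i) *Proof of (a).* Let $K\subset\mathbb C^{(n+d)\times R}$ consist of all matrices $\binom uy$ with

$$u=[B_1z,\dots,B_Rz]\text{ for some }z\in\mathbb C^n,\qquad y=[y_1,\dots,y_R]\text{ with }\sum_rA_ry_r=0 .$$

The map $z\mapsto\binom u{Xu}$ sends $\ker Y(X)$ onto $K([X,-\mathrm{Id}_d])$ and has kernel $N_0=\bigcap_r\ker B_r$. The matrices $G[X,-\mathrm{Id}_d]$ with $G$ invertible form a dense open subset of $\mathbb C^{d\times(n+d)}$. Hence

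$$n-\varrho_0=\dim N_0+\phi(d).$$

On the matrices $y$ with rows in $W$, the map $y\mapsto\sum_rA_ry_r$ has image $I_W$. Therefore

$$\dim K_W=(\dim N_W-\dim N_0)+(d\dim W-\dim I_W),$$

which gives $n-\varrho=\dim N_0+\psi(d)$. Theorem 3.1 now proves (a).

ii) *Construction for (b).* Let $c=\lfloor R/2\rfloor$ and $q\ge0$, and put

$$n=\binom R2+qR,\qquad d=(c+q)R .$$

Identify $\mathbb C^n$ isometrically with the $((R+q)\times R)$-matrices $T$ whose top $(R\times R)$-block is skew-symmetric. Identify $\mathbb C^d$ with $\mathbb C^{(c+q)\times R}$.

Let $B_rT$ be the $r$-th column of $T$, padded with zeros. Let $A_r$ place the first $c+q$ coordinates of a vector in the $r$-th column of an otherwise zero matrix. Then $Y(X)T=X_0T$, where $X_0$ is the upper left $((c+q)\times(R+q))$-corner of $X$.

All coefficients have norm at most one, and $n\le d\le2n$. Moreover,

$$\sum_rA_rA_r^*=\mathrm{Id}_d,\quad\sum_rB_r^*B_r=\mathrm{Id}_n,\quad\operatorname{tr}(A_rA_s^*)=\tfrac dR1_{r=s},\quad\operatorname{tr}(B_s^*B_r)=\tfrac nR1_{r=s}.$$

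This gives the stated constants.

iii) *Cuts and kernel of the construction.* For $\dim W=j$, one has $\dim I_W=(c+q)j$ and $\dim N_W=\binom j2+qj$. Thus $\operatorname{cut}(W)=n+j\big(c-\frac{j-1}2\big)\ge n$, and $\varrho=n$.

For generic $X$, let the $R-c$ columns of $P$ be a basis of $\ker X_0$. The last $q$ columns of $X_0$ are linearly independent, so the top $R$ rows of $P$ form an injective matrix $P_1$. The matrices $P\Omega P_1^\top$ with $\Omega$ skew-symmetric then form a subspace of $\ker Y(X)$ of dimension $\binom{R-c}2=g_R$. Hence $\varrho_0\le n-g_R$, and (a) gives equality. ∎

### 6.2 Proof of Theorem 2.4

One may assume $\varrho_0>0$. Let $f(X)$ be a minor of $Y(X)$ of order $\varrho_0$ that is not identically zero. If $\operatorname{rank}Z\le1$, then $\operatorname{rank}Y(Z)\le R$, so $\deg_1f\le R$.

A partial derivative of $f$ of order $s$ is a linear combination of minors of $Y(X)$ of order $\varrho_0-s$. Hence $\operatorname{rank}Y(X)\ge\varrho_0-\operatorname{ord}_Xf$ for every $X$, and Theorem 3.3 applies. ∎

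### 6.3 Proof of Theorem 1.1

Let $P$ be a $(d\times n)$-matrix of noncommutative polynomials. Its *inner rank* $\iota$ is the least inner dimension of a factorization $P=P_1P_2$ into such matrices. Mai et al. (2023) prove that, for a free semicircular family $s$, the distribution of $P(s)^*P(s)$ has mass $1-\iota/n$ at zero. (The rectangular case follows from the square case by padding with zeros.)

Consider Deitmar's meta model, which has coefficients $A_r\otimes\mathrm{Id}_m$ and $B_r\otimes\mathrm{Id}_m$, with a standard complex Gaussian $(dm\times nm)$-matrix. Its dual system and the constants in its assumptions do not depend on $m$. By Theorem 2.4 of Deitmar (2026), its empirical spectral distribution converges to $\underline\nu$ as $m\to\infty$.

By asymptotic freeness of the $(m\times m)$-blocks (Voiculescu, 1991), this limit is also the distribution of $\frac1nP(s)^*P(s)$, where

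$$P=Y\Big(\big((x_{i,j}+\mathrm i\,x'_{i,j})/\sqrt2\big)_{i,j}\Big).$$

So $\underline\nu(\{0\})=1-\iota/n$, and it remains to show that $\iota=\varrho$.

For each $W$, constant changes of basis give $P$ a zero block of size $(d-\dim I_W)\times\dim N_W$. Hence $\iota\le\varrho$.

Conversely, evaluating a factorization of $P$ at $(m\times m)$-matrices shows that the meta model has maximal rank at most $m\iota$. Its cuts are $m\operatorname{cut}(W)$, and it still has $R$ summands. Theorem 2.3(a) gives $m\iota\ge m\varrho-g_R$, and letting $m\to\infty$ yields $\iota\ge\varrho$. ∎

### 6.4 Proof of Corollary 2.5

By Theorem 1.1, $\mathbf E=\varrho-\operatorname{rank}\mathbf Y\ge0$. A non-zero polynomial in independent atomless variables is almost surely non-zero, so (a) follows from Theorem 2.3. Part (b) combines Theorems 2.3 and 2.4.

For (c), take $k=\lceil\sqrt n\rceil$ in (b) and apply Borel–Cantelli. In the construction of Section 6.1 with $q=LR$ and $R\to\infty$, one has $R^2/n\to1/(L+\frac12)$ and $\liminf\mathbf E/n\ge1/(8L+4)$. Taking the integer $L$ large proves the last claim. ∎

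## 7 Proof of Theorem 2.6

Two tools are needed. The first replaces a union bound over infinitely many subspaces.

**Lemma 7.1 (Algebraic families of subspaces).** *Let $M(\theta)$ and $A(\theta)$ be matrices with $N$ rows whose entries are affine functions of $\theta\in\mathbb C^D$, and let $A$ have $n$ columns. Let $\mathbf x\in\mathbb C^n$ have independent entries with atoms of mass at most $1-p$. The probability that some $\theta$ satisfies both*

$$A(\theta)\mathbf x\in\operatorname{im}M(\theta)\quad\text{and}\quad\operatorname{rank}[M(\theta),A(\theta)]\ge\operatorname{rank}M(\theta)+m$$

*is at most $(4nN^D)^D(1-p)^{m-D}$.*

The second is the hypersurface case of Theorem 1.3 in Grebennikov and Kwan (2025).

**Theorem 7.2 (Grebennikov–Kwan).** *Suppose $b$ disjoint bases of $\mathbb C^k$ can be formed from the vectors $v_1,\dots,v_n$. Let $h\neq0$ be a polynomial on $\mathbb C^k$ of degree at most $R$. For independent uniform signs $\epsilon_j$, one has $\mathbb P\big(h(\sum_j\epsilon_jv_j)=0\big)\le C(k,R)\,b^{-1/2}$.*

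The proof follows the classical plan of first excluding sparse kernel vectors and then averaging over rows (Komlós, 1967; Rudelson and Vershynin, 2008). Constants depend only on $R,p,\varepsilon$, and $n$ may be assumed large.

By (2.1) and non-degeneracy,

$$\dim I_W\ge\dim N_W+\varepsilon n\ \ (W\ne0,\mathbb C^R),\qquad\operatorname{rank}A_w\ge\varepsilon n\ \ (w\ne0),\qquad N_0=0.\tag{7.1}$$

By (1.3), the transposed model satisfies the same hypotheses. Put $m=\lfloor\varepsilon n/(4R)\rfloor$ and $b=\lfloor\gamma n\rfloor$ for a small constant $\gamma\le\varepsilon/(4R)$. Call $z$ *spread* if $\{u_j(z)\mid j\notin J\}$ spans $\mathbb C^R$ whenever $|J|\le b$.

i) *A uniform estimate for each column.* Fix a subspace $L\subset\mathbb C^n$ with $\dim L\le R$. Let $\mathbf Y^{(j)}$ be obtained from $\mathbf Y$ by setting the $j$-th column of $\mathbf X$ to zero. Define

$$N_{W,J}=\{z\mid u_l(z)\in W\text{ for all }l\notin J\},\qquad Q=Q(W,J,j)=\mathbf Y^{(j)}N_{W,J}+L .$$

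With probability at least $1-e^{-cn}$, the implication

$$A_w\mathbf X_{\bullet,j}\in Q\quad\Longrightarrow\quad\dim(Q+\operatorname{im}A_w)<\dim Q+m\tag{7.2}$$

holds for all $W,w,j$ and $|J|\le b$.

To see this, fix $j$ and $J$ and condition on the other columns. Write $W=\ker P$ with $P\in\mathbb C^{R\times R}$. Apply Lemma 7.1 with $\theta=(P,w)$ and the maps

$$M(\theta)(z,y)=\big(\mathbf Y^{(j)}z+y,\ (Pu_l(z))_{l\notin J}\big)\quad(y\in L),\qquad A(\theta)x=(A_wx,0).$$

Here $A(\theta)x\in\operatorname{im}M(\theta)$ holds exactly when $A_wx\in Q$, so the rank difference in the lemma equals $\dim(Q+\operatorname{im}A_w)-\dim Q$. The failure probability is at most $n^C(1-p)^m$. For small $\gamma$, this absorbs the union over $j$ and $J$.

ii) *On this event, every $z\ne0$ with $\mathbf Yz\in L$ is spread.* Suppose instead that $W=\operatorname{span}\{u_l(z)\mid l\notin J\}\ne\mathbb C^R$ for some $|J|\le b$. Then $z\in N_{W,J}$ and $\dim N_{W,J}\le\dim N_W+Rb$. By (1.2), for every $j$,

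$$A_{u_j(z)}\mathbf X_{\bullet,j}=\mathbf Yz-\mathbf Y^{(j)}z\in Q(W,J,j).$$

If $W=0$, choose $j$ with $u_j(z)\ne0$. Then (7.2) gives $\operatorname{rank}A_{u_j(z)}<Rb+R+m$, contradicting (7.1).

If $W\ne0$, choose at most $R$ indices $j$ such that the $u_j(z)$ form a basis of $W$. The corresponding spaces $Q(W,J,j)$ all lie in the span of $\mathbf YN_{W,J}$, $L$ and the at most $R^2$ vectors $A_r\mathbf X_{\bullet,j}$. By (7.2),

$$\dim I_W\le\dim N_W+Rb+R+R^2+Rm,$$

which again contradicts (7.1).

iii) *Reduction to one row.* Put $L_i=\operatorname{span}(A_1e_i,\dots,A_Re_i)$. Apply (ii) to $\mathbf Y^\top$ with $L=0$. With probability at least $1-e^{-cn}$, every $\zeta\neq0$ with $\zeta^\top\mathbf Y=0$ then has $\zeta^\top L_i\ne0$ for more than $b$ indices $i$. For these indices, $L_i\not\subset\operatorname{im}\mathbf Y$. Markov's inequality yields

$$\mathbb P(\det\mathbf Y=0)\le e^{-cn}+\frac1b\sum_{i=1}^n\mathbb P(L_i\not\subset\operatorname{im}\mathbf Y).\tag{7.3}$$

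iv) *A determinant of bounded size.* Fix $i$ with $L_i\ne0$. The $i$-th row of $\mathbf X$ contributes $\sum_j\mathbf X_{i,j}A_{u_j(z)}e_i\in L_i$ to $\mathbf Yz$. The preimage $\mathbf Y^{-1}(L_i)$ therefore depends only on the other rows. Its dimension is at least $\dim L_i$, because $d=n$.

Condition on the other rows. By (ii), at a cost of $e^{-cn}$, one may assume that all non-zero vectors in the preimage are spread. Choose a subspace $Z$ of the preimage with $\dim Z=\dim L_i$. As a map $Z\to L_i$,

$$\mathbf Y|_Z=F_0+\sum_{j=1}^n\mathbf X_{i,j}F_j,\qquad F_jz=A_{u_j(z)}e_i,$$

where $F_0$ is fixed. If this map is invertible, then $L_i\subset\operatorname{im}\mathbf Y$.

For $|J|\le b$, let $\mathcal B_J$ be the span of the $F_j$ with $j\in\{1,\dots,n\}\setminus J$. Spreadness gives $\mathcal B_Jz=L_i$ for every non-zero $z\in Z$. By Lemma 4.1, $\mathcal B_J$ contains an invertible map.

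Repeatedly remove from the list $F_1,\dots,F_n$ a basis of the span of its remaining members, for $\lfloor b/R^2\rfloor$ rounds. These spans are decreasing spaces of the form $\mathcal B_J$, of dimension at most $R^2$. One of them, say $\mathcal B$, therefore has at least $cn$ disjoint bases in the list.

v) *Anticoncentration.* Realize $\mathbf X_{i,j}$ as $\frac12(x_j+x_j')+\frac12\epsilon_j(x_j-x'_j)$, with independent copies $x_j,x_j'$ and independent signs $\epsilon_j$. Each basis has $x_j\ne x_j'$ at all its indices with probability at least $p^{R^2}$, independently of the others. At least $c'n$ bases have this property, except with exponentially small probability.

Condition on all $x_j,x_j'$ and on the signs outside these bases. The determinant of $\mathbf Y|_Z$ becomes $h(\sum_j\epsilon_jv_j)$, where $v_j=\frac12(x_j-x_j')F_j\in\mathcal B$ and $h(F)=\det(F_0'+F)$ for a fixed $F_0'$. The polynomial $h$ is non-zero on $\mathcal B$, because $\mathcal B$ contains an invertible map. Theorem 7.2 gives $\mathbb P(L_i\not\subset\operatorname{im}\mathbf Y)\le Cn^{-1/2}$, and (7.3) finishes the proof. ∎

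## 8 Proofs of Lemmas

### 8.1 Proof of Lemma 4.1

Let $Fz_1,\dots,Fz_a$ be a basis of $\operatorname{im}F$. Suppose $Fz=0$ and $F'z\notin\operatorname{im}F$. For small $t\ne0$, the vectors $(F+tF')z_1,\dots,(F+tF')z_a$ and $t^{-1}(F+tF')z=F'z$ are linearly independent. This contradicts maximality. ∎

### 8.2 Proof of Lemma 5.1

Use induction on $n$, the case $n=0$ being trivial. As a polynomial in $x_1,\dots,x_{n-1}$, each $h_J$ has leading monomial $x^{J\setminus\{n\}}$. Its leading coefficient $q_J(x_n)$ is a non-zero constant if $n\notin J$, and has degree one if $n\in J$.

Put $\mathbf J'=\mathbf J\setminus\{n\}$ and $\mathcal H_a=\{J\setminus\{n\}\mid J\in\mathcal H,\ q_J(a)\ne0\}$. Conditioning on $\mathbf x_n$, the induction hypothesis bounds the left-hand side by the probability that $\mathbf J'$ contains no member of $\mathcal H_{\mathbf x_n}$. Given $\mathbf J'$, this probability is

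- zero, if $\mathbf J'$ contains a member of $\mathcal H$,
- at most $1-p$, if only $\mathbf J'\cup\{n\}$ does,
- at most one otherwise.

In each case, the bound equals the conditional probability that $\mathbf J$ contains no member of $\mathcal H$. ∎

### 8.3 Proof of Lemma 5.2

i) *Making $H$ invariant.* Let $E_a=\sum_jV_{a,j}\,\partial/\partial x_j$ for $a\le k$. Differentiating the hypothesis in $u_a$ shows that $E_aH$ has the same vanishing property as $H$. Each $E_a$ lowers the degree in $x$. After applying these operators as long as the result is non-zero, one may assume $E_aH=0$ for all $a$.

ii) *Extracting leading monomials.* Give $x_j$ and $V_{a,j}$ the weight $e_j\in\mathbb Z^n$. Among the terms of $H$ of lexicographically largest weight, collect those of one fixed degree $r\le R$ in $x$ into a polynomial $G\ne0$. The operators $E_a$ preserve weights and lower the degree in $x$ by exactly one, so $E_aG=0$.

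Suppose the monomial $x^\alpha V^\mu$ occurs in $G$. By maximality of its weight, the coefficient of $V^\mu$ in $H$ is a polynomial in $x$ with leading monomial $x^\alpha$. Taking $u=0$ in the hypothesis shows that this polynomial vanishes on $\mathcal Y$.

Write $\partial_J=\prod_{j\in J}\partial/\partial x_j$. Lemma 5.1 thus applies to $\mathcal H=\{J\mid|J|=r,\ \partial_JG\ne0\}$. It remains to show that $\mathbf J$ contains a member of $\mathcal H$ with probability at least $1-\beta_k$.

iii) *There are always $k+1$ ways to continue.* Let $|J|<r$ and $\partial_JG\ne0$. Then $\partial_JG$ is homogeneous of positive degree in $x$, so its gradient $v$ in $x$ is non-zero. Since $E_a$ commutes with $\partial_J$, one has $Vv=0$. Any set of at most $k$ columns of the variable matrix $V$ is linearly independent over $\mathbb C(x,V)$. Hence $\partial_j\partial_JG\ne0$ for at least $k+1$ indices $j$.

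iv) *A greedy search.* Start with $J=\emptyset$. As long as $|J|<r$ and at most $k$ indices have been tested, choose an untested $j$ with $\partial_j\partial_JG\ne0$, which exists by (iii). Test whether $j\in\mathbf J$, and if so, add it to $J$.

Each test succeeds with probability $p$, independently of the past. The search misses $\mathcal H$ only if $k+1$ tests give fewer than $r\le R$ successes. This has probability at most $\beta_k$. ∎

### 8.4 Proof of Lemma 7.1

The event defines a constructible, hence Borel, subset of $\mathbb C^n$. It suffices to treat finitely supported laws. Indeed, drawing each entry from the empirical law of a large independent sample reproduces its law, and the largest empirical atom has limit superior at most $1-p$ as the sample grows.

i) *Ranks at a witness.* Define

$$M_l=[M,Ae_{l+1},\dots,Ae_n],\qquad M'_l=\Big[M_l,\ \sum_{s\le l}\mathbf x_sAe_s\Big].$$

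Let $\theta$ be a witness for the event. Then $\operatorname{rank}M'_l(\theta)=\operatorname{rank}M_l(\theta)$ for all $l$. Call $l$ a *pivot* if $\operatorname{rank}M_{l-1}(\theta)>\operatorname{rank}M_l(\theta)$. There are at least $m$ pivots.

ii) *Encoding the witness.* Run through the list $M_0,\dots,M_n,M_1',\dots,M_n'$ while maintaining an irreducible variety $\Theta\ni\theta$, initially $\mathbb C^D$. As long as the current matrix has smaller rank at $\theta$ than its generic rank on $\Theta$, do the following:

- Take the first minor of largest order that does not vanish identically on $\Theta$.
- Intersect $\Theta$ with the zero set of this minor, and replace $\Theta$ by an irreducible component containing $\theta$.
- Record the position in the list and the number of the component in a fixed enumeration.

Each replacement lowers $\dim\Theta$, so there are at most $D$ of them. The minors have degree at most $N$. By Bézout's inequality, $\Theta$ has degree at most $N^t$ after $t$ replacements, and there are never more than $N^D$ components to choose from. Hence there are at most $(4nN^D)^D$ records.

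Once a matrix has been processed, its generic rank on every later $\Theta$ equals its rank at $\theta$.

iii) *Probability of a fixed record.* The procedure can be replayed from the record without knowing $\theta$. The variety $\Theta_l$ held on reaching $M'_l$ depends only on the record and $\mathbf x_1,\dots,\mathbf x_{l-1}$. The pivots can be read from $\Theta_1$, so they depend only on the record.

For at least $m-D$ pivots $l$, no replacement is recorded at $M'_l$. For such $l$, the matrices $M_l'$ and $M_l$ have the same generic rank on $\Theta_l$. Over the function field of $\Theta_l$, one therefore has

$$\sum_{s\le l}\mathbf x_sAe_s\in\operatorname{im}M_l,\qquad Ae_l\notin\operatorname{im}M_l .$$

Given the earlier entries, this leaves at most one value for $\mathbf x_l$. Each record thus arises from a witness with probability at most $(1-p)^{m-D}$. Summing over the records proves the lemma. ∎

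## List of symbols

| Symbol | Meaning |
|---|---|
| $A_w$, $u_j(z)$ | combined coefficients (see (1.2)) |
| $I_W$, $N_W$, $\operatorname{cut}(W)$ | subspaces and cut associated with $W$ (see Section 1.1) |
| $\varrho$, $\varrho_0$, $g_R$ | minimal cut, maximal rank and their largest possible difference |
| $\underline\nu$ | deterministic equivalent measure (see Section 1.2) |
| $K_W$, $\phi$, $\psi$ | quantities describing generic sections (see Section 3) |
| $\deg_k$, $\operatorname{ord}_X$ | degree in rank-$k$ directions and order of vanishing (see Definition 3.2) |

## References

- Ådlandsvik, B. (1988). Varieties with an extremal number of degenerate higher secant varieties. *J. Reine Angew. Math.* 392.
- Anstee, R. P., Rónyai, L., and Sali, A. (2002). Shattering news. *Graphs Combin.* 18.
- Arizmendi, O., Cébron, G., Speicher, R., and Yin, S. (2024). Universality of free random variables: atoms for non-commutative rational functions. *Adv. Math.* 443.
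- Blomenhofer, A. T. and Casarotti, A. (2023). Nondefectivity of invariant secant varieties. arXiv:2312.12335.
- Collins, B., Kitagawa, Y., Miyagawa, A., Yuan, W., and Zhong, P. (2026). Brown measures and spectral convergence for arbitrary GUE polynomials. arXiv:2611.12785.
- Deitmar, B. (2026). Spectral approximation for the separable covariance mixture model. arXiv:2604.18181.
- Derksen, H. and Makam, V. (2018). On non-commutative rank and tensor rank. *Linear Multilinear Algebra* 66.
- Dvir, Z., Kopparty, S., Saraf, S., and Sudan, M. (2013). Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. *SIAM J. Comput.* 42.
- Flanders, H. (1962). On spaces of linear transformations with bounded rank. *J. London Math. Soc.* 37.
- Fortin, M. and Reutenauer, C. (2004). Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. *Sém. Lothar. Combin.* 52.
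- Grebennikov, A. and Kwan, M. (2025). Geometric Littlewood–Offord problems via lattice point counting. arXiv:2505.24699.
- Han, Y. (2026). Universality of Brown measure convergence for non-Gaussian matrix polynomials with adjoints. arXiv:2611.20657.
- Hunter, Z., Kwan, M., Sauermann, L., and Sawhney, M. (2025). On random matrices with large corank. arXiv:2510.12933.
- Iwamasa, Y. (2026). Blow-up size for the noncommutative rank of linear symbolic matrices with low-rank coefficients. arXiv:2611.31963.
- Komlós, J. (1967). On the determinant of (0,1) matrices. *Studia Sci. Math. Hungar.* 2.
- Levi, M., Mosheiff, J., and Shagrithaya, N. (2024). Random Reed–Solomon codes and random linear codes are locally equivalent. arXiv preprint.
- Mai, T., Speicher, R., and Yin, S. (2023). The free field: realization via unbounded operators and Atiyah property. *J. Funct. Anal.* 285.
- Nenashev, G. (2017). A note on Fröberg's conjecture for forms of equal degrees. *C. R. Math.* 355.
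- Rudelson, M. and Vershynin, R. (2008). The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* 218.
- Tian, Y. and Cheng, S. (2003). The maximal and minimal ranks of $A-BXC$ with applications. *New York J. Math.* 9.
- Voiculescu, D. (1991). Limit laws for random matrices and free products. *Invent. Math.* 104.
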